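# Data Aggregation from Short Sales Histories: Sample Thresholds for the Linear Demand Model

Claude

*Autonomous unpublished manuscript*

We ask how many observations per item a retailer needs in order to learn which demand coefficients can be pooled, and across which items. Cohen, Zhang, and Jiao give a consistency result in which the number of observations per item, $m$, tends to infinity while the numbers of items $n$ and features $d$ stay fixed. We obtain necessary and sufficient conditions on $m$ for linear demand with Gaussian noise, a common sub-Gaussian feature distribution, and at most $K$ clusters. We assume bounded heterogeneity, quantitative separation, and a total sample $nm\ge dA^{O(K)}$, where $A$ bounds the regularity constants and $\log(nm)$. In particular, $d$ may far exceed $m$. First, $2K$ observations per item identify the aggregation level of every feature. For some feature distributions, $2K-1$ do not suffice with any number of items. Second, an algorithm that is polynomial for fixed $K$ recovers the entire structure. Its failure bound is, up to a factor depending on $K$ and a vanishing term, the expected number of mistakes of a classifier that knows all pooled coefficients. With Gaussian features, $s$ item-level features, fixed $K$, and a fixed ratio $\Delta/\sigma$ of cluster separation to noise, the minimax threshold for large $n$ is $m=s+(2\log n-\log\log n)/\log(1+\Delta^2/4\sigma^2)$, up to a bounded number of observations.

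*Key words*: retail analytics, data aggregation, exact recovery, method of moments

## 1. Introduction

A retail demand model can contain hundreds of features, while a product may have been on sale for only a few weeks. Such a model can be estimated only by pooling data across stock-keeping units (SKUs). Some coefficients are common to a whole department, some are common to a cluster of items, and the rest are specific to each SKU. The retailer usually knows neither these aggregation levels nor the clusters.

Cohen, Zhang, and Jiao (2022), henceforth CZJ, formalize this problem and propose data aggregation with clustering (DAC). DAC fits one model per item and compares the fitted coefficients. Their main result (Proposition 1 in the working-paper version) states that DAC finds the levels and the clusters as $m\to\infty$, with $n$ and $d$ fixed and the number of clusters known.

That result does not say how long a sales history must be. Moreover, the item-by-item fits exist only if $m\ge d$, which excludes the cases where pooling matters most. We show that the two conclusions of CZJ have very different data requirements. Once the department as a whole has enough data, neither requirement grows with $d$.

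### 1.1. Main Results and Contributions

We work with linear demand, Gaussian noise, and features drawn from one unknown sub-Gaussian distribution. Intercepts, dummy variables, and correlated features are allowed. Heterogeneity is bounded, the levels and clusters are quantitatively separated, and $nm\ge dA^{O(K)}$. Section 2 states these conditions precisely.

- **Aggregation levels (Proposition 1).** The levels can be identified from $m=2K$ observations per item, even if each feature has its own partition of the items. In the worst case over feature distributions, $2K$ cannot be lowered and the factor $A^{O(K)}$ cannot be replaced by $A^{o(K)}$.
- **Entire structure (Propositions 2 and 3).** Let $p$ be the error probability for placing one item in one of the two hardest clusters when all pooled coefficients are known. For $m\ge2K+3$, our algorithm finds the levels, the number of clusters $k$, and all memberships with probability at least $1-3(k-1)np-e^{-A}$. We also prove a lower bound for all procedures.
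- **Exact threshold (Corollary 1).** Suppose the features are Gaussian, $K$ is fixed, $d\le n^{1-\epsilon}$, and the regularity constants are subpolynomial in $n$. Then uniform recovery is possible if and only if $np\to0$, and $p$ is a Student tail with $m-s$ degrees of freedom. For two clusters and $np\to\lambda$, the minimax success probability tends to $e^{-\lambda}$, and our algorithm attains it.

CZJ consider generalized linear models, whereas we treat only the identity link. Our absolute constants are large, and we make no claim about practical performance.

### 1.2. Related Literature

**Pooling and latent groups.** Consistent classification in long panels is studied by Bonhomme and Manresa (2015), Su et al. (2016), and Cytrynbaum (2020). Tang and Song (2016) fuse coefficients feature by feature, and Duan and Wang (2023) analyze clustered multi-task learning. Chen and Mukherjee (2026) prove exact cluster recovery with task-specific nuisance parameters. They know which parameters are nuisances, and they use consistent task-by-task pilot estimates. They leave open a finer treatment of separation and the case where the dimension exceeds the sample size. We address both questions in the linear model. Li and Li (2026) allow $m\ll d$ when coefficients depart sparsely from shared values, and they pool a majority group exactly.

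**Mixtures of regressions.** The closest results for short histories are those of Kong et al. (2020) and Jain et al. (2023). They learn cluster coefficients from small batches and classify a batch from logarithmically many observations, with unspecified constants. A recent preprint (arXiv:2612.50967) learns mixtures of regressions in polynomial time. These works depend more favorably on the number of clusters than ours does. However, their clusters carry no SKU-level coefficients, so there are no levels to identify. Even without SKU-level features, Corollary 1 sharpens the logarithmic requirement for classification to a threshold with bounded additive error.

**Techniques.** Lindsay (1989) detects finite support through the mean of a squared polynomial. Group sizes $2K-1$ and $2K$ govern identifiability of mixtures from grouped samples (Rabani et al. 2014, Vandermeulen and Scott 2019). We adapt these ideas to individual regression coefficients, and our first lower bound uses the classical parity example of limited independence. The spectral reduction follows Vempala and Wang (2004) and Kong et al. (2020), and Doss et al. (2023) combine such a reduction with moments. Residual clipping appears in Jain et al. (2023). Comparing clustering with a single-item test is standard for Gaussian mixtures (Lu and Zhou 2016, Ndaoud 2022).

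**Structure of the paper.** Section 2 sets up the model. Section 3 presents the algorithm and the result on levels. Section 4 treats the entire structure, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model

There are $n\ge2$ items. Item $i$ has a sales vector $y_i\in\mathbb R^m$ and a feature matrix $X_i\in\mathbb R^{m\times d}$, with
$$y_i=X_i\beta_i+\sigma\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The rows $x_{ij}$ are i.i.d. copies of a vector $x$ with $\Sigma=\mathbb E[xx']$. The errors $\varepsilon_{ij}$ are i.i.d. standard normal and independent of the features. The coefficients are deterministic.

We write $\|v\|_\Sigma=(v'\Sigma v)^{1/2}$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$; for a random vector, they denote the supremum over unit directions.

The retailer knows only an integer $K\ge1$ and a number $A\ge\max(4K,A_0)$. We put $B=A^{c_0}$. Here $A_0$ and $c_0$ are sufficiently large absolute constants.

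**ASSUMPTION 1.**

*(a) We have $\|x'v\|_{\psi_2}\le A\|v\|_\Sigma$ for all $v$, $\Sigma\succeq I/A$, and $1/A\le\sigma\le A$.*

*(b) We have $\|\beta_i-\beta_{i'}\|_\Sigma\le A$ for all items $i,i'$.*

*(c) Each feature $l$ is at one of three levels. It is at the department level ($l\in D_s$) if $\beta_{1l},\dots,\beta_{nl}$ are equal. It is at the cluster level ($l\in D_c$) if they take between $2$ and $K$ values. It is at the SKU level ($l\in D_n$) if*
$$\frac1n\sum_{i=1}^n\operatorname{dist}(\beta_{il},T)^2\ge A^{-2}\quad\text{for every }T\subset\mathbb R\text{ with }1\le|T|\le K.\tag{2}$$

Condition (2) replaces the requirement of CZJ that SKU-level coefficients be pairwise distinct. It imposes no gap between any two particular items. Our positive results assume that the department has enough data in total:
$$A\ge\log(nm)\qquad\text{and}\qquad nm\ge d\,B^{32K}.\tag{3}$$
For fixed $K$ and bounded regularity constants, (3) asks that $nm$ exceed $d$ by a polylogarithmic factor. Even a fully pooled regression needs $nm\ge d$.

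To describe the clusters, let $s=|D_n|$ and let $\mathcal N$ be the space of vectors supported on $D_n$. Define
$$|v|_*=\min_{u\in\mathcal N}\|v+u\|_\Sigma .$$
Write $\beta_i=\theta_{z_i}+u_i$, where $u_i\in\mathcal N$ and the distinct vectors $\theta_1,\dots,\theta_k$ vanish on $D_n$. The clusters are $\mathcal C_a=\{i:z_i=a\}$. Let $W_i$ consist of the columns of $X_i$ indexed by $D_n$, and let $P_i$ project onto the orthogonal complement of their span.

**ASSUMPTION 2.**

*(a) We have $k\le K$ and $s\le A$, and every cluster has at least $\max(2,n/A)$ items.*

*(b) We have $|\theta_a-\theta_b|_*\ge1/A$ for $a\ne b$. For each $l\in D_c$, $\max_{a,b}|\theta_{al}-\theta_{bl}|\ge B/\sqrt{nm}$.*

*(c) We have $\mathbb E\|P_1X_1v\|^2\ge|v|_*^2/A$ for all $v$.*

Part (b) allows the clusters to be separated by many individually weak features. Part (c) says that an item's own SKU-level coefficients do not use up all of its observations. For Gaussian features it holds whenever $m>s$, since the expectation equals $(m-s)|v|_*^2$.

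## 3. Data Aggregation With Moments

Our method, data aggregation with moments (DAM), never fits the full model to a single item. It uses two devices.

**Proxies.** A *pilot* is a set of observations. Let $\hat\Sigma$ be its empirical second-moment matrix and $\hat\mu$ its pooled least-squares estimate. For a block $J$ of observations of item $i$ outside the pilot, define
$$h=\hat\mu+\hat\Sigma^{-1}\frac1{|J|}\sum_{j\in J}x_{ij}\operatorname{clip}(y_{ij}-x_{ij}'\hat\mu),\tag{4}$$
where clip truncates to $[-A^4,A^4]$. This proxy for $\beta_i$ is noisy but nearly unbiased, even if $|J|=1$. We write $h_{it}$ for the proxy from block $t$ of item $i$.

**Covers.** Suppose we have vectors $g_{it}\in\mathbb R^q$ for $i\in I$ and $1\le t\le2K$, and a center $o\in\mathbb R^q$. For a tuple $T=(\tau_1,\dots,\tau_j)$ with $1\le j\le K$, let
$$\hat F(T)=\frac1{|I|}\sum_{i\in I}\prod_{t=1}^j\langle g_{i,2t-1}-\tau_t,\;g_{i,2t}-\tau_t\rangle.\tag{5}$$
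We call $T$ a *cover* if its entries belong to the lattice $B^{-7K}\mathbb Z^q$, lie within distance $B$ of $o$, and satisfy $\hat F(T)\le\omega:=B^{-8K}$.

If the $g_{it}$ are independent with means $v_i$, the expectation of (5) is the average of $\prod_t\|v_i-\tau_t\|^2$. It vanishes exactly when $T$ contains every $v_i$.

**Algorithm 1 (DAM)**

*Input:* the data, $K$, and $A$.

1. Split the items into two halves, and use each half as the pilot for the other. Cut each history into $2K$ blocks of length $\lfloor m/2K\rfloor$ and form the proxies. For each feature $l$, find a shortest cover of their $l$th coordinates, with center $\hat\mu_l$ from the first pilot. Put $l$ in $\hat D_s$ if the length is one, in $\hat D_c$ if it is larger, and in $\hat D_n$ if there is no cover. From now on, form $\mathcal N$ and $P_i$ from $\hat D_n$.

2. For each item $i$:
   - (a) Set item $i$ aside. Cut every other history into blocks $0,\dots,2K+2$ of length $\lfloor m/(2K+3)\rfloor$, and use the blocks numbered $0$ as the pilot. Let $g_{i't}=\Pi\hat\Sigma^{1/2}(h_{i't}-\hat\mu)$, where $\Pi$ projects onto $(\hat\Sigma^{1/2}\mathcal N)^\perp$.
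   - (b) Let $\hat M$ be the symmetric part of the average of $g_{i',2K+1}g_{i',2K+2}'$. Let $U$ contain its leading $\min(K,d)$ orthonormal eigenvectors.
   - (c) Find a shortest cover $T$ of the vectors $U'g_{i't}$, with center $0$. The candidates are $\hat\mu+\hat\Sigma^{-1/2}U\tau$ for $\tau\in T$.
   - (d) Let $\tilde\theta_i$ be the candidate $\theta$ that minimizes $\|P_i(y_i-X_i\theta)\|$.

3. Link items $i$ and $i'$ if $\min_{u\in\mathcal N}\|\tilde\theta_i-\tilde\theta_{i'}+u\|_{\hat\Sigma}\le1/(2A)$, using the first pilot of Step 1. The estimated clusters are the connected components.

4. Within each cluster, run a pooled regression of $P_iy_i$ on the columns of $P_iX_i$ outside $\hat D_n$. Relabel $l\notin\hat D_n$ as cluster-level if two of its estimates differ by more than $B/(2\sqrt{nm})$, and as department-level otherwise.

5. Fit (1) by least squares under the estimated structure.

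*Output:* the aggregation levels, the clusters, and the coefficients.

If a step is undefined, the output is arbitrary. Covers are found by enumeration, so DAM uses $\operatorname{poly}(n,m,d)\,A^{O(K^3)}$ operations. Under (3), this is polynomial for fixed $K$.

**PROPOSITION 1.**

*(a) Suppose that Assumption 1 and (3) hold and $m\ge2K$. With probability at least $1-e^{-A}$, Step 1 returns $\hat D_n=D_n$. If the coefficients of each cluster-level feature have empirical variance at least $A^{-2}$, it returns all three levels correctly on the same event.*

*(b) Let $d=2K$ and $\sigma=A$, and let $n$ and $A$ exceed a constant depending only on $K$. Suppose that either (i) $m<2K$, or (ii) $m\le A$ and $n\le A^K/10$. There is a feature distribution for which every procedure misidentifies $D_n$ with probability at least $1/3$ on some instance satisfying Assumption 1 and the variance condition in (a).*

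Part (a) does not use Assumption 2. It applies when each feature has its own partition, and even when $m<s$. In case (i) of part (b), there is no upper limit on $n$, so additional items cannot make up for the missing observation.

## 4. DAM's Theoretical Properties

Cluster membership is a property of a single item and must be learned from that item's history. Let $Q$ be the standard normal upper tail, and define
$$p=\max_{a\ne b}\ \mathbb E\,Q\!\left(\frac{\|P_1X_1(\theta_a-\theta_b)\|}{2\sigma}\right),\tag{6}$$
with $p=0$ if $k=1$. This is the largest error probability of the least-squares test between two clusters when $D_n$ and $\theta_1,\dots,\theta_k$ are known.

**PROPOSITION 2.** *Suppose that Assumptions 1 and 2 and (3) hold and $m\ge2K+3$. With probability at least*
$$1-3(k-1)\,np-e^{-A},$$
*DAM returns $(D_s,D_c,D_n)$ and the partition $\{\mathcal C_1,\dots,\mathcal C_k\}$.*

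On this event, Step 5 computes the aggregated estimator of CZJ, which is defined using the true structure. Any high-probability guarantee for that estimator therefore transfers to DAM.

Proposition 2 also gives the consistency conclusion of CZJ for model (1), without knowledge of $k$. Fix an instance satisfying their assumptions with sub-Gaussian features and $\Sigma\succ0$. Take $k\le K<n$ and $A=\log(nm)$. All conditions hold for large $m$, and $p\to0$ by the law of large numbers.

We turn to the converse. A *configuration* $\Gamma$ consists of the feature distribution, $\sigma$, $D_n$, and $\theta_1,\dots,\theta_k$, subject to the parts of Assumptions 1 and 2 that concern them. Let $\mathcal F(\Gamma)$ be the set of coefficient arrays with this configuration that satisfy both assumptions.

Let $V$ be the largest worst-case probability, over $\mathcal F(\Gamma)$, of recovering the partition by any procedure that knows $\Gamma$. Let $V_{\rm DAM}\le V$ be the worst-case probability that DAM recovers both the levels and the partition. We write $W_1^+$ for the pseudoinverse of $W_1$.

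**PROPOSITION 3.** *Let $k\ge2$ and $n\ge2AK$. Let $R\ge4K$ satisfy $\max_{a,b}\|\theta_a-\theta_b\|_\Sigma+2R\sum_{l\in D_n}\Sigma_{ll}^{1/2}\le A$. Then $V\le(1-p_R)^{n(1-2K/A)}$, where*
$$p_R=\max_{a\ne b}\ \mathbb E\left[Q\!\left(\frac{\|P_1X_1(\theta_a-\theta_b)\|}{2\sigma}\right)\left(1-\frac{\|W_1^+X_1(\theta_a-\theta_b)\|_1}{2R}\right)_+\right].$$

To compare the two bounds, let $n\to\infty$ along configurations in the following *many-item regime*:

- $K$ is fixed, $k\ge2$, and $m\ge2K+3$.
- $A=n^{o(1)}$, and $d\le n^{1-\epsilon}$ for a fixed $\epsilon>0$.
- The quantities $m$, $s$, $\log n$, $\|\Sigma^{-1}\|$, $\max_l\Sigma_{ll}$, $\max_{a,b}\|\theta_a-\theta_b\|_\Sigma$, and $\|\Sigma^{-1/2}x\|_{\psi_2}$ are at most $A^{1/10}$.

The last condition leaves room in Assumption 1(b) for the SKU-level coefficients to vary.

**COROLLARY 1.** *Consider the many-item regime.*

*(a) Suppose that $\mathbb P(\|W_1^+\|>A^{1/10})=o(1/n)$, or that $x\sim N(0,\Sigma)$ and $m\ge s+2$. Then*
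$$V_{\rm DAM}\to1\iff V\to1\iff np\to0 .$$
*Moreover, $V\to0$ if $np\to\infty$.*

*(b) In the Gaussian case of (a), let $\Delta=\min_{a\ne b}|\theta_a-\theta_b|_*$ and $r=m-s$. Then $p=\mathbb P(t_r>\Delta\sqrt r/2\sigma)$, where $t_r$ has Student's distribution with $r$ degrees of freedom. If $k=2$ and $np\to\lambda<\infty$, then both $V_{\rm DAM}$ and $V$ tend to $e^{-\lambda}$.*

*(c) In the Gaussian case of (a), suppose that $\Delta/\sigma$ is constant, and let*
$$m^*=s+\frac{2\log n-\log\log n}{\log(1+\Delta^2/4\sigma^2)}.$$
*Then $V_{\rm DAM}\to1$ if $m-m^*\to+\infty$, and $V\to0$ if $m-m^*\to-\infty$.*

At the threshold in (c), each SKU-level feature costs one observation per item. For a given $\Delta$, the other features cost nothing, and neither does ignorance of the levels.

The first condition in (a) holds if $s=0$. It also holds if the SKU-level features have a fixed distribution with finite support, as dummy variables do. In that case, $W_1'W_1$ dominates one of finitely many positive semidefinite matrices with the same range, so $\|W_1^+\|$ is bounded.

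## 5. Conclusion

Under the conditions of Section 2, the aggregation problem splits into two parts. The levels are properties of the department, and $2K$ observations per item reveal them. The memberships are properties of individual items. In the setting of Corollary 1, they can be recovered exactly when a retailer who knows all pooled coefficients could recover them. Our analysis does not cover nonlinear links, item-specific feature distributions, or the best dependence on $K$ in Proposition 2.

## Appendix A: Proofs of Statements

### A.1. Preliminary Lemmas

In this subsection, Assumption 1 and (3) hold. Put $\eta=\sqrt{d/(nm)}$, so that $e^{-A/2}\le\eta\le B^{-16K}$.

The letter $C$ denotes absolute constants. We write $f\lesssim g$ if $f\le A^cg$ for an absolute constant $c$ that does not depend on $c_0$. Only finitely many such exponents occur, and $c_0\ge5$ is chosen to exceed each of them by at least one.

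"With high probability" (w.h.p.) means with failure probability at most $Ce^{-10A}$. Since $n,d\le e^A$, each proof uses fewer than $e^{3A}$ such statements. Their total failure probability is below $e^{-2A}$.

We use the following standard bound. It follows from Hoeffding's and Bernstein's inequalities and a $1/4$-net of each unit sphere (Vershynin 2018, Sections 2.6, 2.8, and 4.4).

**FACT.** *Let $M_1,\dots,M_\nu$ be independent $d_1\times d_2$ random matrices, and let $D=d_1+d_2+A$. If $\|u'M_jv\|_{\psi_1}\le L$ for all $j$ and all unit vectors $u,v$, then w.h.p.*
$$\Big\|\frac1\nu\sum_j(M_j-\mathbb EM_j)\Big\|\le CL\Big(\sqrt{D/\nu}+D/\nu\Big).$$
*If the hypothesis holds with $\psi_2$, the term $D/\nu$ can be dropped.*

Every pilot in DAM has at least $nm/A^2$ observations, and every block has at least $m/A^2$.

**LEMMA 1.** *For such a pilot, w.h.p., $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ and $\|\beta_i-\hat\mu\|_\Sigma\le2A$ for all $i$. On the same event, conditionally on the pilot, each proxy $h$ of item $i$ satisfies*
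$$\|\mathbb Eh-\beta_i\|_\Sigma\lesssim\eta,\qquad\|\Sigma^{1/2}(h-\mathbb Eh)\|_{\psi_2}\lesssim m^{-1/2}.$$
*Proxies from disjoint blocks are conditionally independent, and their means depend only on the item.*

*Proof.* The Fact gives $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\lesssim\eta$. Let $\bar\beta$ be the average coefficient vector over the pilot observations, so that $\|\beta_i-\bar\beta\|_\Sigma\le A$. The vectors $\Sigma^{-1/2}x_{ij}(y_{ij}-x_{ij}'\bar\beta)$ have $\psi_1$-norm $\lesssim1$, and their means sum to zero over the pilot. The Fact therefore gives $\|\hat\mu-\bar\beta\|_\Sigma\lesssim\eta$. This proves the first assertion.

Now condition on the pilot. Without clipping, the bias of (4) is $(\hat\Sigma^{-1}\Sigma-I)(\beta_i-\hat\mu)$, whose $\Sigma$-norm is $\lesssim\eta$.

The residual $\xi=y_{ij}-x_{ij}'\hat\mu$ has $\psi_2$-norm at most $3A^2$, so it is clipped with probability at most $2e^{-A^4/9}$. By Hölder's inequality in each unit direction, clipping changes the mean of $\Sigma^{-1/2}x_{ij}\xi$ by at most $e^{-A}\le\eta$ in norm.

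Finally, $\Sigma^{-1/2}x_{ij}\operatorname{clip}(\xi)$ has $\psi_2$-norm at most $A^5$. Centering and averaging over the block gives the second bound. The last assertion follows from the independence of the observations. □

**LEMMA 2.** *Let $|I|\ge n/3$ and $q\le K$, and fix $v_i\in\mathbb R^q$ for $i\in I$. Let the $g_{it}$ be independent with means $\bar v_i$, where $\|\bar v_i-v_i\|\le B\eta$ and $\|g_{it}-\bar v_i\|_{\psi_2}\le B/\sqrt m$. Put*
$$F(T)=\frac1{|I|}\sum_{i\in I}\prod_t\|v_i-\tau_t\|^2 .$$
*Then, w.h.p.,*
$$|\hat F(T)-F(T)|\le\omega/2\tag{7}$$
*for all tuples of at most $K$ lattice points that lie within $2B$ of every $v_i$. Whenever (7) holds for these tuples and the center is within $B/2$ of every $v_i$:*

*(i) if the $v_i$ take $j\le K$ values, there is a cover of length $j$;*

*(ii) every cover $T$ of length $j$ satisfies $|I|^{-1}\sum_i\operatorname{dist}(v_i,T)^{2j}\le2\omega$.*

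*Proof.* Fix $T$, and let $H_i$ be the product in (5). By independence, $\mathbb EH_i=\prod_t\|\bar v_i-\tau_t\|^2$. Hence
$$|\mathbb E\hat F(T)-F(T)|\le2K\cdot B\eta\,(3B)^{2K-1}\le B^{4K}\eta .$$

For the fluctuations, we use moments of order $B$. The $L^B$-norm of $\|g_{it}-\bar v_i\|$ is at most $C\sqrt{KB}\,B/\sqrt m\le B^2/\sqrt m$. The $L^B$-norm of $\|g_{it}-\tau\|$ is thus at most $2B^2$. Replace the vectors in $H_i$ by their means one at a time. Independence gives
$$\|H_i-\mathbb EH_i\|_{L^B}\le2K\frac{B^2}{\sqrt m}(2B^2)^{2K-1}\le\frac{B^{5K}}{\sqrt m}.$$

For independent centered variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iY_i\|_{L^B}\le C\sqrt B(\sum_i\|Y_i\|_{L^B}^2)^{1/2}$. With Markov's inequality, it follows that $|\hat F(T)-\mathbb E\hat F(T)|\le B^{6K}\eta$ except with probability $e^{-B}$. There are at most $\exp(CK^3\log B)\le e^{B/2}$ tuples. A union bound proves (7), because $B^{7K}\eta\le B^{-9K}\le\omega/2$.

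For (i), round the $j$ values to the lattice. The resulting tuple lies within $B$ of the center and has $F(T)\le KB^{-14K}(2B)^{2K-2}\le\omega/2$. For (ii), use (7) and $\prod_t\|v_i-\tau_t\|^2\ge\operatorname{dist}(v_i,T)^{2j}$. □

### A.2. Proof of Proposition 1

**Part (a).** Fix a feature $l$. Since $|v_l|\le\sqrt A\|v\|_\Sigma$ for every vector $v$, Lemma 1 shows that the $l$th coordinates of the proxies satisfy the hypotheses of Lemma 2 with targets $\beta_{il}$. This holds on each half of the items, conditionally on the other half.

The set of tuples in (7) is deterministic. Averaging the two bounds therefore gives (7) for the whole department. The center is within $2A^{3/2}\le B/2$ of every $\beta_{il}$, so (i) and (ii) apply.

By (i), a department-level feature has a cover of length one, and a cluster-level feature has a cover of length at most $K$. If $l\in D_n$, then (2) and Jensen's inequality give
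$$\frac1n\sum_i\operatorname{dist}(\beta_{il},T)^{2j}\ge A^{-2j}>2\omega$$
for every tuple of length $j\le K$. By (ii), there is no cover. The same argument with $j=1$ excludes a cover of length one when the empirical variance is at least $A^{-2}$.

**Part (b).** Let $e_1,\dots,e_d$ be the standard basis. Let $x$ be uniform on the basis
$$x^{(1)}=e_1-e_2-\dots-e_d,\qquad x^{(l)}=e_l\quad(l\ge2).$$

We use two priors, called odd and even. Independently for each item, draw $w$ uniformly from the vectors in $\{0,1\}^d$ of the given parity. Draw $\xi_2,\dots,\xi_d$ independently and uniformly from $[0,1]$. The item's coefficient vector is
$$\beta=\Big(\sum_{l=1}^dw_l,\ w_2+\xi_2,\ \dots,\ w_d+\xi_d\Big).$$

Under the odd prior, the first coefficient takes the $K$ values $1,3,\dots,2K-1$. Under the even prior, it takes the $K+1$ values $0,2,\dots,2K$. Each other coefficient is uniform on $[0,2]$.

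Condition (2) holds for large $A$ whenever $K+1$ fixed separated intervals each contain a fixed positive fraction of the coefficients. By the law of large numbers, the following therefore holds with probability at least $0.99$ under either prior, once $n$ and $A$ are large in terms of $K$. Assumption 1 and the variance condition are satisfied, and $1\in D_n$ exactly when the prior is even.

Consider one item, and condition on its features and on $\xi$. We have $\beta'x^{(1)}=w_1-\sum_{l\ge2}\xi_l$ and $\beta'x^{(l)}=w_l+\xi_l$ for $l\ge2$. Thus the $N_l$ observations made at $x^{(l)}$ depend on $w$ only through $w_l$. Let $f_{l,w_l}$ be their joint density. The even mixture minus the odd mixture equals
$$2^{1-d}\prod_{l=1}^d(f_{l,0}-f_{l,1}).$$
Their total variation distance is therefore
$$\prod_l\operatorname{TV}(f_{l,0},f_{l,1})\le\prod_l\frac{\sqrt{N_l}}{\sigma}.$$

In case (i), some $N_l$ is zero, so the product vanishes. In case (ii), it is at most $(m/A^2)^K\le A^{-K}$. In both cases, the two laws of the full data are within total variation $1/10$.

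Any procedure thus errs about whether the prior is even with probability at least $0.45$ under one of the priors. Apply this to the test $1\in\hat D_n$ and discard the prior event of probability $0.01$. Some admissible instance then has error probability at least $1/3$. □

### A.3. Proof of Proposition 2

By the proof of Proposition 1(a), Step 1 finds $D_n$. We analyze Steps 2 and 3 as if they were given the true $D_n$, and Step 4 as if it were also given the true partition. When all of these idealized steps succeed, so does DAM. The steps may therefore share data.

**The candidates.** Fix item $i$, and condition on a pilot in Step 2(a) that satisfies Lemma 1. Put $c_a=\Pi\hat\Sigma^{1/2}(\theta_a-\hat\mu)$. The map $\Pi\hat\Sigma^{1/2}$ annihilates $\mathcal N$, and
$$|v|_*/\sqrt2\le\|\Pi\hat\Sigma^{1/2}v\|\le\sqrt2\,|v|_*.\tag{8}$$
Hence $\|c_a\|\le3A$, and $\|c_a-c_b\|\ge1/(2A)$ for $a\ne b$.

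By Lemma 1, $g_{i't}=\bar c_{i'}+\xi_{i't}$, where $\|\bar c_{i'}-c_{z_{i'}}\|\lesssim\eta$. The $\xi_{i't}$ are independent and centered, with $\psi_2$-norm $\lesssim m^{-1/2}$. Among the remaining $n-1$ items, cluster $a$ has a share $\pi_a\ge1/(2A)$.

Let $M=\sum_a\pi_ac_ac_a'$, and expand $\hat M-M$. The terms involving only means contribute $\lesssim\eta$. By the $\psi_2$ version of the Fact, the terms linear in $\xi$ contribute $\lesssim\eta$. By the $\psi_1$ version, the bilinear term contributes $\lesssim m^{-1}(\sqrt{d/n}+d/n)\le2\eta$. So $\|\hat M-M\|\lesssim\eta$ w.h.p.

Since $M$ has rank at most $K$, Weyl's inequality gives $v'Mv\le2\|\hat M-M\|$ for every unit vector $v$ orthogonal to the columns of $U$. Consequently,
$$\|(I-UU')c_a\|^2\lesssim\eta\quad\text{for all }a.$$

Now condition also on blocks $2K+1$ and $2K+2$, which fixes $U$. Apply Lemma 2 with targets $U'c_{z_{i'}}$. By (i), there is a cover of length at most $k$. By (ii), every cover $T$ of length $j$ satisfies
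$$\operatorname{dist}(U'c_a,T)^{2j}\le4A\omega\le B^{-7K}.$$
So for each $a$, some $\tau_a\in T$ has $\|U\tau_a-c_a\|\le2B^{-7/2}$.

The separation of the $c_a$ forces these entries to be distinct. A shortest cover therefore consists of exactly one entry per cluster. Write the corresponding candidate as $\theta_a+\delta_a$. Then $\Pi\hat\Sigma^{1/2}\delta_a=\Pi(U\tau_a-c_a)$, and (8) gives
$$|\delta_a|_*\le B^{-3}.\tag{9}$$
The candidates are independent of the data of item $i$, and we condition on them.

**Classification.** Put $a=z_i$, $Z=P_iX_i$, and $w_{ib}=Z(\theta_a-\theta_b)$. Step 2(d) selects a wrong candidate $b$ only if
$$\|\sigma P_i\varepsilon_i+w_{ib}-Z\delta_b\|\le\|\sigma P_i\varepsilon_i-Z\delta_a\|.\tag{10}$$
Let $m_0=\lceil A^{10}\rceil$. We distinguish two cases.

*Case 1: $m\ge m_0$.* On a fixed subspace that contains $\mathcal N$ and has dimension at most $s+3$, the Fact shows w.h.p. that $\|X_iv\|^2/m$ is within a factor two of $\|v\|_\Sigma^2$. Minimizing over translates by $\mathcal N$ gives
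$$m|v|_*^2/2\le\|Zv\|^2\le2m|v|_*^2\tag{11}$$
on that subspace. Take the span of $\mathcal N$, $\theta_a-\theta_b$, $\delta_a$, and $\delta_b$.

The comparison (10) depends on the noise only through its projection on the span of $w_{ib}$, $Z\delta_a$, and $Z\delta_b$. W.h.p., this projection has norm at most $A^2$. Then (10) would imply
$$\sqrt{m/2}\,/A\le2A^2+2\sqrt{2m}\,B^{-3},$$
which is false. So w.h.p. there is no error.

*Case 2: $m<m_0$.* For any fixed $v$, we have $\|Zv\|\le\|X_i(v+u)\|$ for all $u\in\mathcal N$. Choosing $u$ to attain $|v|_*$ and using sub-Gaussian tails gives $\|Zv\|\lesssim|v|_*$ w.h.p. Thus $\|Z\delta_a\|$ and $\|Z\delta_b\|$ are $\lesssim B^{-3}$, while $\|w_{ib}\|$ and $\|\sigma\varepsilon_i\|$ are $\lesssim1$. Squaring and expanding (10), and using $\sigma\ge1/A$, we obtain
$$\|w_{ib}\|^2+2\sigma\varepsilon_i'w_{ib}\le\sigma^2B^{-2}.\tag{12}$$

Let $\mathcal E_i$ be the event that (12) holds for some $b\ne z_i$. In both cases, w.h.p., an error at item $i$ implies $\mathcal E_i$. The events $\mathcal E_i$ do not involve the candidates, so they are independent across items.

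To bound their probabilities, condition on $X_i$ and put $\rho=\|w_{ib}\|/\sigma$. If $\rho\ge1/B$, the probability of (12) is at most $Q(\rho/2-1/(2B))$. There are three ranges:

- If $\rho>A$, this bound is at most $e^{-10A}$.
- If $1/B\le\rho\le A$, it is at most $(1+1/A)Q(\rho/2)$, because $-(\log Q)'(t)\le t+1$ for $t\ge0$.
- If $\rho<1/B$, we bound the probability by one and note that $Q(\rho/2)\ge1/3$.

It follows that
$$\mathbb P\big(\text{(12) holds}\big)\le\min\Big\{3p,\ (1+1/A)p+\mathbb P(\rho<1/B)\Big\}+e^{-10A}.\tag{13}$$

Suppose that every item selects its correct candidate. By (9), the distance in Step 3 is at most $2\sqrt2B^{-3}$ for two items in the same cluster. For items in different clusters, it is at least $(1/A-2B^{-3})/\sqrt2>1/(2A)$. So Step 3 returns the true partition.

**Department versus cluster level.** Put $m'=\min(m,m_0)$. Cut each history in cluster $a$ into $\lfloor m/m'\rfloor$ groups of $m'$ rows. This gives $\nu\gtrsim nm$ independent feature matrices $X_G$, and
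$$\sum_{i\in\mathcal C_a}\|P_iX_iv\|^2\ge\sum_G\min_{u\in\mathcal N}\|X_G(v+u)\|^2.$$

Each term on the right is a quadratic form on the Euclidean space $(\mathbb R^d/\mathcal N,|\cdot|_*)$. Its mean is at least $|v|_*^2/A$, by Assumption 2(c) if $m'=m$ and by (11) if $m'=m_0$. On unit vectors, its bilinear form has $\psi_1$-norm at most $Cm'A^2\lesssim1$.

By the Fact, the average of these forms is w.h.p. within $\lesssim\eta$ of its mean. For all $v$ vanishing on $D_n$, we thus have
$$\sum_{i\in\mathcal C_a}\|P_iX_iv\|^2\ge\frac{\nu}{2A}|v|_*^2\ge\frac{\nu}{2A^2}\|v\|^2 .$$

Given the features, each coefficient estimate in Step 4 is therefore Gaussian and unbiased, with variance $\lesssim1/(nm)$. W.h.p., its error is below $B/(4\sqrt{nm})$. By Assumption 2(b), Step 4 labels every feature correctly.

Collecting the failure probabilities, we obtain
$$\mathbb P(\text{DAM succeeds})\ge\prod_{i=1}^n\big(1-\mathbb P(\mathcal E_i)\big)-e^{-2A}.\tag{14}$$
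By (13), $\mathbb P(\mathcal E_i)\le(k-1)(3p+e^{-10A})$. The proposition follows. □

### A.4. Proof of Proposition 3

We construct a prior on $\mathcal F(\Gamma)$. Reserve $n_0=k\lceil n/A\rceil$ *anchor* items, and assign $\lceil n/A\rceil$ of them to each cluster. Then $\max(4K,2n/A)\le n_0\le2Kn/A$.

For each $l\in D_n$, place the anchors' coefficients in $[-R,R]$ with spacing $2R/n_0$. At most $n_0/4+K\le n_0/2$ of them lie within $R/(4K)$ of any given set of $K$ points. The left side of (2) is therefore at least $(n_0/2n)(R/4K)^2\ge1/A$.

Let $(a,b)$ attain the maximum in $p_R$. Independently for every other item, choose cluster $a$ or $b$ with equal probability, and draw its SKU-level coefficients from the uniform density $\pi$ on $[-R,R]^s$. The condition on $R$ ensures Assumption 1(b). Every resulting array belongs to $\mathcal F(\Gamma)$.

Consider one of these items, drop its index, and condition on $X$. Write
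$$X(\theta_a-\theta_b)=w+W\zeta,\qquad w=PX(\theta_a-\theta_b),\qquad\zeta=W^+X(\theta_a-\theta_b).$$
Let $\phi$ be the $N(0,\sigma^2I_m)$ density. Under the two labels, the densities of $y-X\theta_a$ are
$$f_a(v)=\int\pi(u)\,\phi(v-Wu)\,du,\qquad f_b(v)=\int\pi(u+\zeta)\,\phi(v+w-Wu)\,du .$$
Both integrands are bounded below by the product of the smaller prior factor and the smaller Gaussian factor. Integrating over $v$ gives
$$\frac12\int\min(f_a,f_b)\ge Q\Big(\frac{\|w\|}{2\sigma}\Big)\int\min\{\pi(u),\pi(u+\zeta)\}\,du .$$
The last integral equals $\prod_l(1-|\zeta_l|/2R)_+$, which is at least $(1-\|\zeta\|_1/2R)_+$. Averaging over $X$, the Bayes error for this item's label is at least $p_R$.

Because of the anchors, recovering the partition means recovering all $n-n_0$ random labels. The pairs of labels and data are independent across items. The Bayes probability of recovering all labels is thus at most $(1-p_R)^{n-n_0}$. A worst-case success probability cannot exceed this average. □

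### A.5. Proof of Corollary 1

Put $\alpha=A^{1/10}$ and $R=\alpha^8$. For large $n$, the hypotheses of Propositions 2 and 3 hold.

**Part (a).** It suffices to prove
$$p_R\ge(1-o(1))\,p-o(1/n).\tag{15}$$
Indeed, the two propositions then give
$$1-3(k-1)np-o(1)\le V_{\rm DAM}\le V\le\exp\{-(1-o(1))np+o(1)\}.\tag{16}$$
Let $\delta=\theta_a-\theta_b$ for a pair attaining (6), and let $\zeta=W_1^+X_1\delta$.

Under the first hypothesis, sub-Gaussian tails give $\|X_1\delta\|\le2\alpha^3$ except with probability $o(1/n)$. Hence $\|\zeta\|_1\le2\alpha^{9/2}=o(R)$ except with probability $o(1/n)$. This proves (15).

In the Gaussian case, $X_1\delta=W_1\zeta_0+|\delta|_*g$, where $g\sim N(0,I_m)$ is independent of $W_1$ and $\|\zeta_0\|\le\alpha^{3/2}$. Thus
$$\|P_1X_1\delta\|=|\delta|_*\|P_1g\|,\qquad\zeta=\zeta_0+|\delta|_*W_1^+g .$$
Given $W_1$, the norm $\|P_1g\|$ has the $\chi_r$ distribution with $r=m-s$, and it is independent of $W_1^+g$. It is therefore independent of $\zeta$.

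The mean of an inverse Wishart matrix gives
$$\mathbb E\|W_1^+g\|^2=\frac{\operatorname{tr}\big((\Sigma_{D_nD_n})^{-1}\big)}{r-1}\le\alpha^2 .$$
So $\mathbb E\|\zeta\|_1\le2\alpha^{5/2}=o(R)$, and independence yields $p_R\ge(1-o(1))p$.

**Part (b).** The same decomposition gives $p=\mathbb E\,Q(\Delta\chi_r/2\sigma)$, which is the stated Student tail. By (16), $\limsup V\le e^{-\lambda}$.

For the reverse bound, let $k=2$, so that $\rho=\Delta\chi_r/\sigma$ in (13). Put $y=\min(1,\sigma/\Delta)$. Since $\sigma/\Delta\le A^2$, the event $\rho<1/B$ implies $\chi_r\le(A^2/B)y$. The density of $\chi_r$ is proportional to $t^{r-1}e^{-t^2/2}$, so a change of variables gives
$$\mathbb P(\rho<1/B)\le\frac{A^2}{B}\sqrt e\;\mathbb P(\chi_r\le y)\le\frac{A^2\sqrt e}{B\,Q(1/2)}\,p=o(p).$$
The second inequality holds because $\chi_r\le y$ implies $\rho\le1$. Now (13) and (14) give $\liminf V_{\rm DAM}\ge e^{-\lambda}$.

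**Part (c).** Put $\kappa=\Delta/2\sigma$. For $t\ge0$, $Q(t)$ is within constant factors of $e^{-t^2/2}/(1+t)$. Rescaling the $\chi_r$ density gives, uniformly in $r\ge2$,
$$p\asymp(1+\kappa^2)^{-r/2}\;\mathbb E\Big[\Big(1+\frac{\kappa\chi_r}{\sqrt{1+\kappa^2}}\Big)^{-1}\Big]\asymp\frac{(1+\kappa^2)^{-r/2}}{\sqrt r},$$
with constants depending only on $\kappa$. Hence
$$\log(np)=\log n-\frac r2\log(1+\kappa^2)-\frac12\log r+O(1).$$
The explicit terms sum to $O(1)$ at $r=m^*-s$, and their derivative in $r$ is at most $-\frac12\log(1+\kappa^2)$. So $np\to0$ if $m-m^*\to+\infty$, and $np\to\infty$ if $m-m^*\to-\infty$. Part (a) completes the proof. □
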